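# The Price of Shared Recourse in Robust Satisficing

Claude

*Autonomous unpublished manuscript*

A single satisficer with a $\Lambda$-Lipschitz reward can adopt any target that is attainable on the data and be assured of a fragility of at most $\Phi\Lambda$, where $\Phi$ accounts for estimation uncertainty. We determine how much of this guarantee survives when $I\ge2$ agents with separate targets share one recourse decision. Suppose there are $N\ge4$ uncertain parameters and $S\ge128$ samples, and the attainable reward vectors form a convex set that is $\Lambda$-Lipschitz in the parameters. Each agent sets her target below the mean of an empirical plan by a fraction $0<\Delta\le1/2$ of the plan's largest reward spread. With $m=\min\{I,N,\ln S\}$, the worst-case optimal fragility is of order $\Phi\Lambda m/\Delta$ for the $\ell_1$ norm, and of order $\Phi\Lambda\sqrt m/\Delta$ for each fixed $\ell_p$ norm with $2\le p<\infty$. No norm improves on the latter order. The lower bounds apply to all policies, on linear problems with complete recourse and symmetric agents. On these problems, scenario-wise lifted affine adaptation reports a fragility of at most $\Phi\Lambda$, so it is not a safe approximation when recourse is shared. The upper bounds are attained by policies computed through linear optimization.

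*Key words:* robust satisficing, multiple agents, adaptive linear optimization, estimation uncertainty, lower bounds

## 1. Introduction

A planner who serves several parties usually owes each of them a level of expected performance. She often divides resources only after seeing demand or supply, and a single decision then determines what everyone receives. For known distributions, policies that meet such individual targets have been developed for inventory pooling (Zhong et al. 2018) and flexible production networks (Lyu et al. 2019). When the distribution is estimated from data, each party also needs to know how far below its target it may fall.

Robust satisficing (Long et al. 2023) answers this question with the *fragility*, which is the largest expected shortfall per unit of deviation from the empirical distribution. Sim et al. (2021) embed a linear regression in the framework and allow its coefficients to be uncertain. Their main guarantee is *attainment feasibility*: every empirically attainable target has fragility at most $\Phi\Lambda$. They also formulate a model with multiple agents and, separately, show that for one agent with complete recourse, scenario-wise lifted affine adaptation preserves feasibility. They do not treat several agents who share the recourse, which is the case arising in the applications above. We follow the model of that manuscript. Its journal version (Sim et al. 2025) handles estimation uncertainty differently.

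The related work that we know of concerns a single objective. Ramachandra et al. (2021) extend the feasibility guarantee to conic recourse. Qi and Yang (2026) and Leclère (2026) give conditions under which restricted decision rules are exact. With one objective, the scenario-wise rules of Chen et al. (2020) can only be conservative.

In this paper, we show that attainment feasibility loses an unbounded factor under shared recourse, whichever policy is used, and we determine the order of this factor. For the $\ell_1$ norm and for $\ell_p$ norms with $2\le p<\infty$, our bounds match simultaneously in the number of agents, the dimension, the sample size, the target slack and $\Phi$. For $1<p<2$ they match when the slack is fixed. Theorem 4 gives the precise ranges. To our knowledge, no bounds of this kind were previously available.

Several of our tools come from metric geometry. The lower bound compares edges and diagonals of a cube, as in Enflo (1969) and Charikar et al. (1998). Our task is to realize this obstruction in a linear problem with fixed recourse, through deviations that the regression model permits. The upper bounds are related to Lipschitz selections such as the Steiner point (Przesławski and Yost 1989), and to the Lipschitz allocation rules of Dwork et al. (2012). Here the selection must also nearly preserve the expected reward of every agent. We credit individual techniques where they are used.

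**Notation.** We write $[S]=\{1,\dots,S\}$, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. For $h\in\mathbb R^n$, $\operatorname{av}(h)=\mathbf 1^\top h/n$. The space $\mathbb R^N$ carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Random variables are marked with a tilde.

## 2. The shared recourse model

### Estimation uncertainty

We recall the model of Sim et al. (2021). The data are outcomes $\hat r_s$ in a closed convex set $\mathcal Z\subseteq\mathbb R^N$ and factors $\hat v_s\in\mathbb R^L$, $s\in[S]$. The current factor $v$ is observed. Coefficients $W=(w_0,W_1)$, whose slopes $W_1$ may be restricted to a given set, have residuals
$$\hat\epsilon(W,s)=\hat r_s-w_0-W_1\hat v_s .$$
A baseline estimator $\hat W$ has residuals with mean zero and produces the scenarios
$$\hat z_s=\hat w_0+\hat W_1v+\hat\epsilon(\hat W,s)\in\mathcal Z .$$

Let $\mathcal G$ be the set of pairs $(W,\mathbb P)$, where $\mathbb P$ is a distribution of $(\tilde\epsilon,\tilde s)$ such that:

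1. $\tilde s$ is uniform on $[S]$.
2. $\mathbb E_{\mathbb P}[\tilde\epsilon]=0$ and $\mathbb E_{\mathbb P}[\tilde\epsilon\,\hat v_{\tilde s}^\top]=\frac1S\sum_s\hat\epsilon(\hat W,s)\hat v_s^\top$.
3. Both $\tilde z:=w_0+W_1v+\tilde\epsilon$ and $w_0+W_1v+\hat\epsilon(W,\tilde s)$ lie in $\mathcal Z$ almost surely.

The penalty of a pair is $\operatorname{pen}(W,\mathbb P)=\mathbb E_{\mathbb P}\|\tilde\epsilon-\hat\epsilon(W,\tilde s)\|$. The baseline estimator with its own residuals has penalty zero and gives $\tilde z=\hat z_{\tilde s}$. Throughout, $\Phi\ge1$ is a constant satisfying
$$\mathbb E_{\mathbb P}\|\tilde z-\hat z_{\tilde s}\|\le\Phi\operatorname{pen}(W,\mathbb P)\qquad\forall (W,\mathbb P)\in\mathcal G. \tag{1}$$
Sim et al. (2021, Theorem 2) provide such a constant whenever the vectors $(1,\hat v_s)$ span $\mathbb R^{L+1}$.

Without factors, the penalty equals $\mathbb E_{\mathbb P}\|\tilde z-\hat z_{\tilde s}\|$, so we may take $\Phi=1$. In that case every integrable $\mathcal Z$-valued $\tilde z$, coupled in any way with a uniform $\tilde s$, arises from $w_0=\mathbb E[\tilde z]$.

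### Multiple agents with one recourse decision

Fix the here-and-now decision. After $z$ is revealed, the planner chooses $y$ with $By\le b(z)$, and the $I$ agents receive the reward vector $c(z)+Dy$. The maps $b$ and $c$ are affine. The reward vectors that she can guarantee form the set
$$\mathcal U(z)=\{u\in\mathbb R^I\mid u\le c(z)+Dy\text{ for some }y\text{ with }By\le b(z)\}.$$
Our bounds use only the following properties.

**Assumption 1.** *Each $\mathcal U(z)$ is nonempty, closed, convex, and closed under decreasing coordinates. For some $\Lambda>0$,*
$$u\in\mathcal U(z)\ \Longrightarrow\ u-\Lambda\|z-z'\|\mathbf 1\in\mathcal U(z')\qquad\forall z,z'\in\mathcal Z .$$

For one agent, this says that the optimal reward is $\Lambda$-Lipschitz. The assumption holds for some $\Lambda$ under *complete recourse*, which means that $By\le b$ is solvable for every $b$. Indeed, if $By^\circ\le-\mathbf 1$ and $y$ is feasible at $z$, then $y+\|b(z)-b(z')\|_\infty y^\circ$ is feasible at $z'$.

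A *policy* is a Borel map $u$ with $u(z)\in\mathcal U(z)$ for all $z\in\mathcal Z$, for which the expectations below exist. By convexity, randomized policies add nothing. Given targets $\tau\in\mathbb R^I$, the model is
$$
\begin{aligned}
\inf\ &\operatorname{av}(k)\\
\text{s.t. }&\tau_i-\mathbb E_{\mathbb P}[u_i(\tilde z)]\le k_i\operatorname{pen}(W,\mathbb P)&&\forall (W,\mathbb P)\in\mathcal G,\ i\in[I],\\
&u\text{ is a policy},\quad k\ge0 .
\end{aligned}\tag{2}
$$
This is Problem (14) of Sim et al. (2021), with equal weights and with the policy as the decision. Our lower bounds concern $\operatorname{av}(k)$, and our upper bounds hold for every $k_i$.

**Definition 1 (Plans and slack).** A *plan* is a family $t_s\in\mathcal U(\hat z_s)$, $s\in[S]$. Its mean is $\bar t=\frac1S\sum_st_s$, and its *spread* is $\max_{s,r}\|t_s-t_r\|_\infty$. The targets have *slack* $\Delta$ if $\tau\le\bar t-\Delta\Sigma\mathbf 1$ for some $\Sigma>0$ and some plan with spread at most $\Sigma$.

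Slack zero means that the targets are attainable in the empirical model.

**Proposition 1 (Observable scenarios).** *Under Assumption 1, suppose the policy may depend on $\tilde s$ as well as on $\tilde z$. Then $k_i=\Phi\Lambda$, $i\in[I]$, is feasible for all targets with slack zero.*

**Proof.** Take $u^s(z)=t_s-\Lambda\|z-\hat z_s\|\mathbf 1\in\mathcal U(z)$ and apply (1). $\square$

The index $\tilde s$ only describes a coupling, and the planner never observes it. With one agent this does not matter, because $\max_su^s(z)$ is a policy. This recovers the guarantee of Sim et al. (2021). With several agents, the componentwise maximum need not belong to $\mathcal U(z)$.

## 3. Limits of attainment feasibility

### A cost-sharing problem

Consider $n\ge2$ agents. Agent $i$ consumes $y_i\le1$ and has an uncertain local supply $\zeta_i$. The group pays a price $a\in\{0,1\}$ per unit consumed and a charge $\omega=\theta+1-a$ per unit of imbalance $|y_i-\zeta_i|$, where $\theta>0$. The bill $y_0$ is split equally.

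To place the supplies in $\mathbb R^N$, let $G$ be a matrix with columns $g_1,\dots,g_n$ such that
$$\|g_i\|\le1\quad\forall i\in[n],\qquad\|h\|_1\le\Gamma\|Gh\|\quad\forall h\in\mathbb R^n. \tag{3}$$
For each $\sigma\in\{-1,1\}^n$, the Hahn–Banach theorem gives $\ell_\sigma\in\mathbb R^N$ with $\ell_\sigma^\top G=\sigma^\top$ and $\|\ell_\sigma\|_*\le\Gamma$. The recourse variables are $y_0\in\mathbb R$ and $y\in\mathbb R^n$. Agent $i$ receives $y_i-y_0/n$, and the constraints are
$$y\le\mathbf 1,\qquad y_0\ge0,\qquad y_0\ge a\mathbf 1^\top y+\omega(\sigma^\top y-\ell_\sigma^\top z)\quad\forall\sigma\in\{-1,1\}^n. \tag{4}$$
At $z=G\zeta$, the last family reads $y_0\ge a\mathbf 1^\top y+\omega\|y-\zeta\|_1$. We leave the slopes unrestricted and take $\mathcal Z=\mathbb R^N$. The deviations that we use involve finitely many points, so a sufficiently large box would serve equally well.

Problem (4) has complete recourse: for any right-hand side, choose $y$ small and then $y_0$ large. Raising $y_0$ by $\omega\Gamma\|z-z'\|$ restores feasibility when $z$ moves to $z'$. Hence Assumption 1 holds with
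$$\Lambda=\omega\Gamma/n .$$

For $\zeta\in\{0,1\}^n$, consuming the local supply gives the reward vector
$$t(\zeta)=\zeta-a\operatorname{av}(\zeta)\mathbf 1\in\mathcal U(G\zeta).$$
This will be our plan. Writing $h=y-\zeta$, we see that every $u\in\mathcal U(G\zeta)$ satisfies, for some $h\in\mathbb R^n$,
$$u_i-t_i(\zeta)\le h_i-a\operatorname{av}(h)-\omega\|h\|_1/n\qquad\forall i\in[n]. \tag{5}$$
Averaging over $i$ gives
$$\operatorname{av}(u-t(\zeta))\le-\theta\|h\|_1/n. \tag{6}$$
Thus an efficient policy must let consumption follow supply. Each agent then bears her own supply risk in full, whereas $\Lambda$ measures only her share of an imbalance charge.

### Lower bounds

We begin with a case that has small constants.

**Proposition 2 (No factors).** *Let $n$ be even. Use the $\ell_1$ norm on $\mathbb R^n$, with $G$ the identity, $\Gamma=a=1$ and $0<\theta\le1$. Let there be no factors, and let the samples be all binary vectors with $n/2$ ones. For $\Delta\ge0$, the targets $\tau=-\Delta\mathbf 1$ have slack $\Delta$, and every feasible solution of Problem (2) satisfies*
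$$\operatorname{av}(k)\ge\frac12-\frac\Delta\theta .$$

**Proof.** The plan $t(\zeta)=\zeta-\frac12\mathbf 1$ has mean zero and spread one. Let $\tilde\zeta$ be a uniformly chosen sample. For a feasible policy, choose $h(\zeta)$ as in (5) and put $H=\mathbb E\|h(\tilde\zeta)\|_1/n$. The constraints at penalty zero and (6) give $\theta H\le\Delta$.

For each $\zeta$, the mean of $h_i-\operatorname{av}(h)$ over the $n/2$ agents with $\zeta_i=0$ equals $\frac1n\sum_i(1-2\zeta_i)h_i\le\|h\|_1/n$. By (5),
$$\frac1n\sum_i\mathbb E[u_i(\tilde\zeta)\mid\tilde\zeta_i=0]\le-\frac12+(1-\theta)H\le-\frac12+\frac\Delta\theta-\Delta .$$

Now fix $i$. Whenever $\tilde\zeta_i=1$, exchange this coordinate with a uniformly chosen zero coordinate. The penalty is one, and by symmetry the result has the distribution of $\tilde\zeta$ given $\tilde\zeta_i=0$. Hence $k_i\ge-\Delta-\mathbb E[u_i(\tilde\zeta)\mid\tilde\zeta_i=0]$. Averaging over $i$ proves the claim. $\square$

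Here $\Lambda=\theta/n$. Taking $\Delta=0$ and $\theta\to0$ shows that the optimal fragility is not bounded by any multiple of $\Lambda$, even with two agents and two samples. For $0<\Delta\le1/4$, the choice $\theta=4\Delta$ gives
$$\operatorname{av}(k)\ge\frac{n\Lambda}{16\Delta}. \tag{7}$$

The general bound covers every norm and every slack below one. It also shows that the losses from shared recourse and from estimation uncertainty multiply.

**Theorem 1 (Lower bound).** *Let $n\ge2$, let $G$ satisfy (3), and let $\Phi\ge1$ and $0<\Delta<1$. Put $q=\max\{8,\lceil4/(1-\Delta)\rceil\}$. There is an instance of (4) with at most $2q^n$ samples, at most one factor, the least squares baseline and equal targets with slack $\Delta$, for which (1) holds and every feasible solution of Problem (2) satisfies*
$$\operatorname{av}(k)\ge\frac1{128q^3}\cdot\frac{n}{\Gamma\Delta}\cdot\Phi\Lambda .$$

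### Scenario-wise adaptation is not safe

In the lifted model of Sim et al. (2021, Problem (21)), the recourse in scenario $s$ is affine in $z$ and in a variable $\mu\ge\|z-\hat z_s\|$. The expectation of $\mu$ is at most $\Phi$ times the lifted penalty. Suppose we impose one target constraint per agent in that model, with $\Phi$ as in (1). When $\hat z_s=G\zeta_s$, the rule
$$y=\zeta_s,\qquad y_0=a\mathbf 1^\top\zeta_s+\omega\Gamma\mu$$
satisfies (4) and yields the rewards $t(\zeta_s)-\Lambda\mu\mathbf 1$. The model therefore accepts $k_i=\Phi\Lambda$ for all agents on each instance above. It understates the best implementable fragility by at least the factors in (7) and Theorem 1.

## 4. Tractable policies for shared recourse

We first average the plan over nearby scenarios, so that each agent's reward changes slowly while its mean is preserved. Write $d_{sr}=\|\hat z_s-\hat z_r\|$.

**Definition 2 (Smoothing).** For $\rho,\kappa,\varepsilon\ge0$, a $(\rho,\kappa,\varepsilon)$-*smoothing* of a plan is a row-stochastic $S\times S$ matrix $R$ such that the vectors $\phi_s=\sum_rR_{sr}t_r$ satisfy
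$$\frac1S\sum_s\phi_s=\bar t,\qquad\frac1S\sum_{s,r}R_{sr}d_{sr}\le\rho,\qquad\|\phi_s-\phi_r\|_\infty\le\varepsilon+\kappa d_{sr}\quad\forall s,r. \tag{8}$$

We then extend these rewards to $\mathcal Z$ by the formula of McShane (1934), and restore feasibility through an equal deduction from all agents:
$$
\begin{aligned}
\psi_i(z)&=\min_s\{\phi_{si}+\kappa\|z-\hat z_s\|\},\\
\gamma(z)&=\min\{\gamma\ge0\mid\psi(z)-\gamma\mathbf 1\in\mathcal U(z)\},\\
u(z)&=\psi(z)-\gamma(z)\mathbf 1 .
\end{aligned}\tag{9}
$$

**Theorem 2 (Attainment feasibility from smoothing).** *Under Assumption 1, suppose a plan has a $(\rho,\kappa,\varepsilon)$-smoothing and $\tau\le\bar t-(\varepsilon+\Lambda\rho)\mathbf 1$. Then the policy (9) is feasible in Problem (2) with $k_i=\Phi(\Lambda+2\kappa)$ for all $i$.*

**Theorem 3 (Existence of smoothings).** *Let $S\ge2$ and $\rho>0$. Every plan with spread at most one has a $(\rho,K/\rho,0)$-smoothing in each of the following cases:*

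*(a) any norm, with $K=\min\{I/4,\ N,\ \ln S\}$;*

*(b) the $\ell_p$ norm, $1<p<\infty$, with $K=C_p\min\{N,\ln S\}^{\max\{1/p,1/2\}}$, where $C_p$ depends only on $p$;*

*(c) the $\ell_p$ norm, $2\le p<\infty$, with $K=2\sqrt{(p-1)I}$.*

*In addition:*

*(d) for the $\ell_p$ norm with $1<p<2$ and any $\varepsilon>0$, the plan has a $(\rho,K/\rho,\varepsilon)$-smoothing with $K=\varepsilon^{1-2/p}(I/4)^{1/p}$.*

Part (b) is a direct consequence of known results on random partitions. The bounds in terms of $I$ hold however large the dimension and the sample size are.

Rescale rewards so that $\Sigma=1$ and take $\rho=\Delta/\Lambda$. For every norm, Theorems 2 and 3(a) show that targets with slack $\Delta>0$ admit
$$k_i=\Phi\Lambda\Big(1+\frac{2\min\{I/4,N,\ln S\}}{\Delta}\Big)\qquad\forall i\in[I]. \tag{10}$$
On the instances behind (7), this is within a factor of ten of the lower bound.

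For given $\rho$ and $\varepsilon$, minimizing $\kappa$ subject to (8) is a linear optimization problem with $O(IS^2)$ constraints. Under linear recourse, evaluating (9) at a realized $z$ requires one more linear optimization problem, whose solution also supplies the recourse decision.

One may instead optimize the plan directly:
$$\kappa^\circ=\min\Big\{\kappa\ge0\ \Big|\ t_s\in\mathcal U(\hat z_s),\ \ \bar t\ge\tau,\ \ \|t_s-t_r\|_\infty\le\kappa d_{sr}\ \ \forall s,r\Big\}. \tag{11}$$

**Proposition 3 (A safe approximation).** *Under Assumption 1, any solution of Problem (11) yields a feasible policy with $k_i=\Phi(\Lambda+2\kappa^\circ)$ for all $i$. Without factors, every feasible solution of Problem (2) has $\max_ik_i\ge\kappa^\circ$.*

## 5. The price of shared recourse

Fix a norm on $\mathbb R^N$ and the parameters $I,S,\Phi,\Delta$. Consider all instances with at most $I$ agents and at most $S$ samples that satisfy (1) and Assumption 1, and whose targets have slack $\Delta$. The *price of shared recourse*, denoted by $\Pi$, is the supremum over these instances of the optimal value of Problem (2) divided by $\Phi\Lambda$. For one agent, $\Pi\le1$.

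**Theorem 4 (Price of shared recourse).** *Let $I\ge2$, $N\ge4$, $S\ge128$, $\Phi\ge1$ and $0<\Delta\le1/2$, and put $m=\min\{I,N,\ln S\}$. The following bounds hold, where $c>0$ is an absolute constant and $C_p$ depends only on $p$.*

| Norm | Lower bound on $\Pi$ | Upper bound on $\Pi$ |
|---|---|---|
| any norm | $c\sqrt m/\Delta$ | $3m/\Delta$ |
| $\ell_1$ | $c\,m/\Delta$ | $3m/\Delta$ |
| $\ell_p$, $1<p<2$ | $c\,m^{1/p}/\Delta$ | $C_p\,m^{1/p}/\Delta^{2/p}$ |
| $\ell_p$, $2\le p<\infty$ | $c\sqrt m/\Delta$ | $C_p\sqrt m/\Delta$ |

*The lower bounds are attained by linear problems with complete recourse. For $1/2<\Delta<1$, the same bounds hold with $c$ depending on $\Delta$, provided that $S\ge2q^2$ with $q$ as in Theorem 1. For $\Delta=1$, we have $\Pi\le1$.*

Up to constants, the Euclidean norm has the smallest price of any norm and the $\ell_1$ norm has the largest. No fixed slack below one gives a bound independent of $m$. At slack one, the targets can already be met in every scenario separately. We have not determined the exponent of $\Delta$ for $1<p<2$, or the exact order for $\ell_\infty$.

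## A. Proof of results

### Proof of Theorem 1

Let $\tilde\zeta\in\{0,1\}^n$ have independent coordinates, each equal to zero with probability $1/q$. This is the uniform distribution on a list of $q^n$ binary vectors, with repetitions.

*Step 1: the data.* We construct data satisfying (1) such that $\hat z_{\tilde s}$ is distributed as $G\tilde\zeta$. We also ensure that, for each $i$, the translation $\tilde z=\hat z_{\tilde s}-g_i$ arises in $\mathcal G$ with penalty at most $2/\Phi$.

If $\Phi<2$, use no factors and record each $G\zeta$ in the list as an outcome. The translation has penalty $\|g_i\|\le1\le2/\Phi$.

If $\Phi\ge2$, record each $G\zeta$ twice, once with factor $+1$ and once with factor $-1$. Let $v=\Phi-1\ge1$. The least squares slope is zero, so $\hat z_s=\hat r_s$. For $(W,\mathbb P)\in\mathcal G$, put
$$\tilde\delta=\tilde\epsilon-\hat\epsilon(W,\tilde s)=\tilde\epsilon-\hat\epsilon(\hat W,\tilde s)+(w_0-\hat w_0)+W_1\hat v_{\tilde s}.$$
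The covariance condition gives $\mathbb E[\tilde\delta\hat v_{\tilde s}]=W_1$, and hence $\|W_1\|\le\mathbb E\|\tilde\delta\|$. Moreover,
$$\tilde z-\hat z_{\tilde s}=\tilde\delta+W_1(v-\hat v_{\tilde s}),\qquad\mathbb E|v-\hat v_{\tilde s}|=v .$$
Thus (1) holds with the constant $1+v=\Phi$. The choice $w_0=\hat w_0$, $W_1=-g_i/v$ and $\tilde\epsilon=\hat\epsilon(\hat W,\tilde s)$ belongs to $\mathcal G$. It produces the translation with penalty $\|g_i\|/v\le2/\Phi$.

*Step 2: feasible policies rarely exceed the plan by much.* The plan $t(\zeta)$ has spread at most $1+a$, and
$$\bar t_i=(1-a)\Big(1-\frac1q\Big),\qquad\mathbb E[t_i(\tilde\zeta)\mid\tilde\zeta_i=0]=-a\Big(1-\frac1n\Big)\Big(1-\frac1q\Big).$$
Set $\Delta'=(1+a)\Delta$ and $\tau=\bar t-\Delta'\mathbf 1$. These targets have slack $\Delta$.

Let $(u,k)$ be feasible, and choose $h(\zeta)$ for $u(G\zeta)$ as in (5). The constraints at penalty zero and (6) give $\mathbb E\|h(\tilde\zeta)\|_1/n\le\Delta'/\theta$. By (5),
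$$\sum_i\big(u_i(G\zeta)-t_i(\zeta)\big)^+\le\sum_ih_i^++\Big(-\sum_ih_i\Big)^+\le\|h\|_1 .$$
Therefore the numbers $X_i=\mathbb E[(u_i(G\tilde\zeta)-t_i(\tilde\zeta))^+]$ satisfy $\operatorname{av}(X)\le\Delta'/\theta$.

*Step 3: the translations.* Given $\tilde\zeta_i=1$, the point $G\tilde\zeta-g_i$ has the distribution of $G\tilde\zeta$ given $\tilde\zeta_i=0$. On the event $\tilde\zeta_i=0$ we use the bound $u_i\le1$, which holds everywhere by (4). Also,
$$\mathbb E[u_i(G\tilde\zeta)\mid\tilde\zeta_i=0]\le\mathbb E[t_i(\tilde\zeta)\mid\tilde\zeta_i=0]+qX_i .$$
It follows that
$$\mathbb E[u_i(G\tilde\zeta-g_i)]\le\frac1q-a\Big(1-\frac1n\Big)\Big(1-\frac1q\Big)^2+qX_i .$$
Apply agent $i$'s constraint to the $i$th translation and average over $i$:
$$\frac{2\operatorname{av}(k)}\Phi\ge J:=(1-a)\Big(1-\frac1q\Big)+a\Big(1-\frac1n\Big)\Big(1-\frac1q\Big)^2-\frac1q-\Delta'-\frac{q\Delta'}\theta .$$
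Since $\Lambda=\omega\Gamma/n$, we obtain
$$\frac{\operatorname{av}(k)}{\Phi\Lambda}\ge\frac J{2\omega}\cdot\frac n\Gamma .$$

*Step 4: the parameters.* If $\Delta\le1/32$, then $q=8$. Take $a=1$ and $\theta=\omega=128\Delta$. Then
$$J\ge\frac{49}{128}-\frac18-\frac1{16}-\frac18>\frac1{16},\qquad\frac J{2\omega}\ge\frac1{4096\Delta}\ge\frac1{128q^3\Delta}.$$
If $\Delta>1/32$, take $a=0$ and $\theta=q^2$, so that $\omega\le2q^2$. Since $1-\Delta\ge4/q$,
$$J\ge1-\Delta-\frac3q\ge\frac1q,\qquad\frac J{2\omega}\ge\frac1{4q^3}\ge\frac1{128q^3\Delta}.\qquad\square$$

### Proof of Theorem 2

Each $\psi_i$ is $\kappa$-Lipschitz, and (8) gives
$$\phi_s-\varepsilon\mathbf 1\le\psi(\hat z_s)\le\phi_s .$$
The minimum defining $\gamma(z)$ exists because $\mathcal U(z)$ is nonempty, closed, and closed under decreasing coordinates.

For $d=\|z-z'\|$, Assumption 1 gives
$$\psi(z')-\big(\gamma(z)+(\kappa+\Lambda)d\big)\mathbf 1\le\psi(z)-\gamma(z)\mathbf 1-\Lambda d\,\mathbf 1\in\mathcal U(z').$$
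Hence $\gamma$ is $(\kappa+\Lambda)$-Lipschitz, and each $u_i$ is $(\Lambda+2\kappa)$-Lipschitz.

Next, $t_r-\Lambda d_{sr}\mathbf 1\in\mathcal U(\hat z_s)$ for every $r$. By convexity,
$$\phi_s-\Lambda\Big(\sum_rR_{sr}d_{sr}\Big)\mathbf 1\in\mathcal U(\hat z_s).$$
Thus $\gamma(\hat z_s)\le\Lambda\sum_rR_{sr}d_{sr}$, and
$$\frac1S\sum_su(\hat z_s)\ge\bar t-(\varepsilon+\Lambda\rho)\mathbf 1\ge\tau .$$
For every $(W,\mathbb P)\in\mathcal G$, inequality (1) now yields
$$\tau_i-\mathbb E_{\mathbb P}[u_i(\tilde z)]\le\mathbb E_{\mathbb P}[u_i(\hat z_{\tilde s})-u_i(\tilde z)]\le(\Lambda+2\kappa)\Phi\operatorname{pen}(W,\mathbb P).\qquad\square$$

### Proof of Theorem 3

Conditions (8) are unchanged when a common vector is added to all $t_s$. We may therefore assume that $t_s\in[0,1]^I$.

**Part (a), $K=I/4$.** We perturb a linear objective uniformly over a cube, as in Kalai and Vempala (2005), and choose the center of the cube so that every agent's mean is preserved. Let $\beta=I/(8\rho)$, and let $\tilde\eta$ be uniform on $[-\frac12,\frac12]^I$. Define
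$$H_s(w)=\max_r\{w^\top t_r-\beta d_{sr}\},\qquad\bar H_s(\lambda)=\mathbb E[H_s(\lambda+\tilde\eta)],$$
and let $r_s(w)$ be the smallest maximizing index. The function $H_s$ is convex and piecewise linear, with gradient $t_{r_s(w)}$ almost everywhere. Hence $\bar H_s$ is differentiable, with gradient $\mathbb E[t_{r_s(\lambda+\tilde\eta)}]$.

Consider
$$F(\lambda)=\frac1S\sum_s\bar H_s(\lambda)-\lambda^\top\bar t=\frac1S\sum_s\mathbb E\Big[\max_r\{\lambda^\top(t_r-\bar t)+\tilde\eta^\top t_r-\beta d_{sr}\}\Big].$$
Choosing $r=s$ shows that $F\ge0$. The value $F(\lambda)$ depends only on the projection of $\lambda$ onto $E=\operatorname{span}\{t_r-\bar t:r\in[S]\}$. These spanning vectors sum to zero, so $\max_r\lambda^\top(t_r-\bar t)>0$ for every nonzero $\lambda\in E$. Thus $F$ is coercive on $E$ and has a minimizer $\lambda$.

Set $R_{sr}=\Pr[r_s(\lambda+\tilde\eta)=r]$, so that $\phi_s=\nabla\bar H_s(\lambda)$. The equation $\nabla F(\lambda)=0$ is the first condition in (8). It also cancels the terms involving $\lambda^\top(t_r-\bar t)$ in $F(\lambda)$. Since $\tilde\eta^\top t_r\le\sum_i\tilde\eta_i^+$ and $\mathbb E[\tilde\eta_i^+]=1/8$,
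$$0\le F(\lambda)\le\frac I8-\frac\beta S\sum_{s,r}R_{sr}d_{sr}.$$
This is the second condition.

Finally, integrating the $i$th partial derivative over $\tilde\eta_i$ gives
$$\phi_{si}=\mathbb E\big[H_s(\lambda+\tilde\eta^{i,+})-H_s(\lambda+\tilde\eta^{i,-})\big],$$
where $\tilde\eta^{i,\pm}$ is $\tilde\eta$ with its $i$th coordinate replaced by $\pm\frac12$. The triangle inequality gives $|H_s(w)-H_r(w)|\le\beta d_{sr}$ for all $w$. Hence $|\phi_{si}-\phi_{ri}|\le2\beta d_{sr}=Id_{sr}/(4\rho)$.

**Part (a), $K=N$ and $K=\ln S$.** We use the exponential weights of McSherry and Talwar (2007) and Hardt and Talwar (2010). For $K=N$, let $\nu$ be Lebesgue measure on $\mathbb R^N$. For $K=\ln S$, let $\nu$ be counting measure on the set of scenario points. Put $\beta=2K/\rho$, and let $f_s$ be the probability density with respect to $\nu$ that is proportional to $\exp(-\beta\|\xi-\hat z_s\|)$. In both cases,
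$$\int\|\xi-\hat z_s\|f_s(\xi)\,d\nu(\xi)\le K/\beta=\rho/2. \tag{12}$$
In the first case, the distance has a gamma distribution with mean $N/\beta$. In the second, $\beta$ times the integral equals the entropy of $f_s$ minus the logarithm of its normalizing sum. The entropy is at most $\ln S$, and the sum is at least one.

Define
$$R_{sr}=\int\frac{f_sf_r}{\sum_jf_j}\,d\nu .$$
This matrix is symmetric and stochastic, which gives the first condition in (8). The second follows from (12) and $d_{sr}\le\|\xi-\hat z_s\|+\|\xi-\hat z_r\|$.

For the third, write $\phi_{si}=\int Yf_s\,d\nu$, where $Y=\sum_jf_jt_{ji}/\sum_jf_j$ takes values in $[0,1]$. For $\alpha\in[0,1]$, let $f^\alpha$ be the density proportional to $f_s^{1-\alpha}f_r^\alpha$. The derivative of $\int Yf^\alpha d\nu$ with respect to $\alpha$ is the covariance, under $f^\alpha$, of $Y$ and $\beta(\|\xi-\hat z_s\|-\|\xi-\hat z_r\|)$. These variables have standard deviations at most $1/2$ and $\beta d_{sr}$, respectively. Thus $|\phi_{si}-\phi_{ri}|\le\beta d_{sr}/2=Kd_{sr}/\rho$.

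**Part (b).** We use the following known fact. For $1<p<\infty$, any set of at most $S$ points in $\ell_p^N$ has a random partition into clusters of diameter at most $\rho$ that separates any two points at distance $d$ with probability at most
$$C_p\min\{N,\ln S\}^{\max\{1/p,1/2\}}\,d/\rho .$$
The bound in terms of $N$ is due to Charikar et al. (1998) for $p\le2$ and to Naor (2017) for $p>2$. For the bound in terms of $S$, see Charikar et al. (1998) for $p=2$, Naor (2024, Section 1.7.6) for $1<p<2$, and Naor and Ren (2025, Theorem 1.10) for $p>2$.

Let $R$ be the expectation of the matrix that averages over the sample indices in each cluster. It is doubly stochastic and vanishes on pairs with $d_{sr}>\rho$. Moreover, $\|\phi_s-\phi_r\|_\infty$ is at most the probability that $\hat z_s$ and $\hat z_r$ are separated. This proves (8).

**Parts (c) and (d).** We combine duality with averaging along Markov chains, following the approach of Ball (1992) to Lipschitz extension. For $p\ge2$, put $e_{sr}=d_{sr}$, $\rho_0=\rho$ and $M=4\sqrt{p-1}$. For $1<p<2$, put $e_{sr}=d_{sr}^{p/2}$, $\rho_0=\rho^{p/2}$ and $M=1$. In both cases, every symmetric stochastic matrix $P$ and every integer $j\ge1$ satisfy the Markov type inequality
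$$\sum_{s,r}(P^j)_{sr}e_{sr}^2\le M^2j\sum_{s,r}P_{sr}e_{sr}^2. \tag{13}$$
For $p\ge2$, this is due to Naor et al. (2006). For $p<2$, the numbers $e_{sr}$ are distances in a Hilbert space (Schoenberg 1938), where (13) holds with $M=1$ (Ball 1992).

Let $\mathcal R$ be the compact convex set of doubly stochastic matrices with $\frac1S\sum_{s,r}R_{sr}e_{sr}^2\le\rho_0^2$. By Jensen's inequality, each of them satisfies the first two conditions in (8). We claim that some $R\in\mathcal R$ satisfies
$$\|\phi_s-\phi_r\|_2^2\le\frac{M^2I}{4\rho_0^2}\,e_{sr}^2\qquad\forall s,r. \tag{14}$$
The left side is convex and continuous in $R$, and both sides are symmetric in $s$ and $r$. By the minimax theorem, it suffices to show that, for all symmetric weights $\pi_{sr}\ge0$ summing to one,
$$\min_{R\in\mathcal R}\sum_{s,r}\pi_{sr}\|\phi_s-\phi_r\|_2^2\le\frac{M^2I}{4\rho_0^2}\,Q,\qquad Q:=\sum_{s,r}\pi_{sr}e_{sr}^2. \tag{15}$$

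Let $A$ be the symmetric matrix with off-diagonal entries $S\pi_{sr}$ and zero row sums. The matrices $R(T)=\exp(TA)$, $T\ge0$, are doubly stochastic. Apply (13) to $P=\mathrm{Id}+TA/j$ for large $j$, and let $j\to\infty$. This gives
$$\frac1S\sum_{s,r}R(T)_{sr}e_{sr}^2\le M^2TQ .$$
Thus $R(T)\in\mathcal R$ whenever $M^2TQ\le\rho_0^2$.

Let $\phi_s(T)$ correspond to $R(T)$, and put $V(T)=\frac1S\sum_s\|\phi_s(T)-\bar t\|_2^2$. Then $V\ge0$ and $V(0)\le I/4$. By the symmetry of $\pi$,
$$V'(T)=-\sum_{s,r}\pi_{sr}\|\phi_s(T)-\phi_r(T)\|_2^2 .$$
For every $T>0$, the mean value theorem gives $T'\in(0,T)$ with $-V'(T')\le I/(4T)$. If $Q>0$, take $T=\rho_0^2/(M^2Q)$. If $Q=0$, let $T\to\infty$. Either choice proves (15), and hence (14).

For $p\ge2$, (14) gives part (c). For $1<p<2$, it gives $\|\phi_s-\phi_r\|_\infty\le\alpha^{p/2}$, where $\alpha=(I/4)^{1/p}d_{sr}/\rho$. If $\alpha^{p/2}>\varepsilon$, then $\alpha^{p/2}\le\varepsilon^{1-2/p}\alpha$. Hence $\alpha^{p/2}\le\varepsilon+\varepsilon^{1-2/p}\alpha$ in all cases, which gives part (d). $\square$

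### Proof of Proposition 3

The identity matrix is a $(0,\kappa^\circ,0)$-smoothing of an optimal plan in Problem (11). The first statement follows from Theorem 2.

For the second, let $(u,k)$ be feasible in Problem (2), and put $\kappa=\max_ik_i$ and
$$t_{si}=\min_r\{u_i(\hat z_r)+\kappa d_{sr}\}.$$
Then $t_s\le u(\hat z_s)$, so $t$ is a plan, and $\|t_s-t_r\|_\infty\le\kappa d_{sr}$. For a fixed agent $i$, move each $\hat z_s$ to a scenario attaining the minimum in $t_{si}$. Without factors, this deviation belongs to $\mathcal G$, and its penalty is the mean distance moved. Agent $i$'s constraint therefore gives $\bar t_i\ge\tau_i$. Hence $(t,\kappa)$ is feasible in Problem (11). $\square$

### Proof of Theorem 4

*Upper bounds.* Rescaling rewards multiplies $k$, $\Lambda$, $\tau$ and $\Sigma$ by the same number, so assume that $\Sigma=1$. With a single sample, the identity is a $(0,0,0)$-smoothing and $k_i=\Phi\Lambda$ is feasible. Otherwise, (10) gives $\Pi\le1+2m/\Delta\le3m/\Delta$ for every norm.

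For $2\le p<\infty$, apply Theorem 2 with $\rho=\Delta/\Lambda$ and the better of Theorem 3(b) and 3(c).

For $1<p<2$, Theorem 3(b) similarly gives
$$\Pi\le1+2C_p\min\{N,\ln S\}^{1/p}/\Delta .$$
Theorem 3(d), with $\varepsilon=\Delta/2$ and $\rho=\Delta/(2\Lambda)$, gives $\Pi\le1+2(I/\Delta^2)^{1/p}$. The smaller of these two bounds has the stated form, after enlarging $C_p$. These arguments apply to all $0<\Delta<1$.

If $\Delta=1$, then $\tau\le t_s$ for every $s$, so the constant family $\tau$ is a plan. Theorem 2 with $\rho=\kappa=\varepsilon=0$ gives $\Pi\le1$.

*Lower bounds.* Let $q$ be as in Theorem 1, so that $q=8$ when $\Delta\le1/2$. Put
$$n=\min\big\{I,\ \lfloor N/2\rfloor,\ \lfloor\log_q(S/2)\rfloor\big\}.$$
The hypotheses give $n\ge2$ and $2q^n\le S$. With $j=\lfloor\log_q(S/2)\rfloor\ge2$, we have $\ln S<\ln2+(j+1)\ln q\le2j\ln q$. Since also $\lfloor N/2\rfloor\ge N/3$, it follows that $n\ge m/(2\ln q)$.

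For the $\ell_p$ norm with $1\le p\le2$, the first $n$ coordinate vectors satisfy (3) with $\Gamma=n^{1-1/p}$. Thus $n/\Gamma=n^{1/p}$.

For an arbitrary norm, we use the proportional Dvoretzky–Rogers factorization of Bourgain and Szarek (1988) in its dual form. It states that there is an absolute constant $c_0>0$ such that, for $n\le N/2$, every $N$-dimensional normed space contains vectors $g_1,\dots,g_n$ with
$$c_0\|h\|_2\le\Big\|\sum_ih_ig_i\Big\|\le\|h\|_1\qquad\forall h\in\mathbb R^n .$$
These vectors satisfy (3) with $\Gamma=\sqrt n/c_0$, so $n/\Gamma=c_0\sqrt n$. Theorem 1 now gives all the lower bounds. $\square$
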